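# One Pattern Suffices: Fairness in PCTL with Fixed Points, and Grammars for Liveness in LTL and CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives sound and complete logical characterisations of liveness and of fairness, the subclass of liveness formed by the comeagre properties. The main result concerns finitely branching probabilistic trees and PCTL extended with least and greatest fixed points. For every formula there is one finite pattern such that a finite prefix decides the formula on all trees in which the pattern recurs along every path. Hence a formula is fair exactly when it is equivalent to one of the form $\Phi\lor\forall\Box\forall\Diamond\beta$, where $\beta$ describes a pattern using real probability bounds. No satisfiability test is involved. The same holds for CTL, CTL\* and the modal $\mu$-calculus, and regular tree languages are shown to have the automatic Baire property. The characterisation fails for PCTL\*, and for almost-sure recurrence. For liveness itself, we give a short grammar without side conditions that is sound and complete for LTL. A coding argument shows that CTL and qualitative PCTL also have such grammars. The rules of these grammars may repeat a subformula. In this sense we settle a problem that goes back to Sistla and was restated by Katoen, Song and Zhang.

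## 1 Introduction

Safety properties are the closed sets of behaviours, and liveness properties are the dense ones [1]. For safety, linear temporal logic has a matching syntax: the safe properties are those expressible without negation using next and weak until [5, 23]. Liveness has been harder to capture. Sistla [23] characterised the subclass of absolute liveness, using satisfiability as a side condition. The canonical liveness formulas of Manna and Pnueli [16] use past operators and carry validity and satisfiability conditions.

Manolios and Trefler [17] extended the classification to trees, and Katoen, Song and Zhang [13] to probabilistic trees. The latter give one fragment of PCTL for soundness and another for completeness, and trace the gap between them to PCTL satisfiability. They also record that a sound and complete characterisation of liveness is open already for LTL and CTL. PCTL satisfiability has since been shown to be $\Sigma^1_1$-hard [6].

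Liveness properties serve as assumptions as well as goals, and assumptions have to be conjoined. Liveness is not closed under conjunction. Völzer, Varacca and Kindler [25] therefore define *fairness* properties as the comeagre ones. On words this class is well understood. An $\omega$-regular set is comeagre iff it has probability one [24], the associated games have simple strategies [2], and every $\omega$-regular set agrees with a regular open set outside a regular meagre set [12]. The word case of our main theorem is implicit in these works.

Trees behave differently. Regular tree languages need not be Borel, and even their Baire property was established by set-theoretic means (see [19]). A comeagre regular tree language can have probability zero [18]. For probabilistic trees, fairness and fixed-point logics are both named as future work in [13].

This paper shows that a single kind of fairness assumption accounts for all fair properties in these branching-time logics: some fixed finite pattern recurs on every path. Throughout, trees are finitely branching, and fairness refers to the space of all trees rather than to the behaviours of a given system. The contributions are:

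- A pattern theorem for $\mu$PCTL, the extension of PCTL by arbitrarily nested fixed points. Under the recurrence of one pattern, a formula and its negation both become safety properties.
- A sound and complete syntax for fairness in $\mu$PCTL, in PCTL extended by the CTL operator $\forall\Diamond$, and in CTL, CTL\* and the modal $\mu$-calculus.
- Two consequences: every $\mu$PCTL formula valid on finite Markov chains is fair, and the theorem of [12] extends from words to binary trees.
- Counterexamples showing that the characterisation extends neither to PCTL\* nor to almost-sure recurrence.
- An explicit sound and complete grammar for liveness in LTL.
- A criterion for the existence of such grammars, which CTL and qualitative PCTL satisfy.

Our proof follows the vector of values of all subformulas through the fixed points. Niwiński, Parys and Skrzypczak [21] use such vectors to compute the measure of a regular tree language. We replace transfinite iteration by a maximality argument at one pattern. A related forbidden-subtree theorem, for sparse languages of *finite* trees, is in [10].

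*Organisation of the paper.* Section 2 fixes notation. Section 3 introduces fairness and states the pattern theorem, and Section 4 derives the syntax for fairness. Liveness is treated in Section 5 for LTL and in Section 6 for CTL and qualitative PCTL. Section 7 concludes. The proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Trees

Fix a finite non-empty set $AP$ of atomic propositions. Trees are finitely branching, have no leaves, and are labelled by subsets of $AP$. In a *probabilistic tree* (PT), the edges leaving each node carry positive probabilities that sum to one. We also consider *Kripke trees*, which have no probabilities, and *binary trees*, in which each node has a left and a right child.

We write $L(T)$ for the root label of $T$ and $T_v$ for the subtree at node $v$. The *prefix* $T|n$ is the restriction of $T$ to the nodes of depth at most $n$. A tree $T'$ is an *extension* of this prefix if $T'|n=T|n$.

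For a function $f$ on trees, $\mathit{succ}_f(T)$ records the values of $f$ on the immediate subtrees of $T$. For real-valued $f$, these values are summarised by $\bigcirc f(T)$:

| Trees | $\mathit{succ}_f(T)$ | $\bigcirc f(T)$ |
|---|---|---|
| probabilistic | the distribution of the values | their expectation |
| Kripke | the set of values | (minimum, maximum) |
| binary | the ordered pair of values | the same pair |

On vectors, $\bigcirc$ acts componentwise. In each case $\bigcirc f$ is monotone in $f$ and is a function of $\mathit{succ}_f$.

A *property* is a set of trees of one kind. We identify it with its characteristic function. A property $P$ is *open* if each $T\in P$ has a prefix all of whose extensions lie in $P$. It is *safe* if its complement is open, and *live* if every prefix has an extension in $P$. These are the notions of [13], restricted to finite branching. They apply to infinite words in the same way.

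### 2.2 PCTL with Fixed Points

The logic $\mu$PCTL [4] has the grammar
$$\Phi::=a\mid\neg a\mid Z\mid\Phi\land\Phi\mid\Phi\lor\Phi\mid[\mathsf X\Phi]_{\unrhd q}\mid[\Phi\,\mathsf U\,\Phi]_{\unrhd q}\mid[\Phi\,\mathsf W\,\Phi]_{\unrhd q}\mid\mu Z.\Phi\mid\nu Z.\Phi ,$$
where $a\in AP$, $Z$ is a variable, ${\unrhd}\in\{>,\geq\}$ and $q\in[0,1]$ is real.

A formula denotes a set of nodes of a PT. The formula $[\varphi]_{\unrhd q}$ holds at $v$ if the paths from $v$ that satisfy $\varphi$ have probability $\unrhd\,q$. Here $\mathsf X$, $\mathsf U$ and $\mathsf W$ are next, until and weak until, and $\Diamond$ and $\Box$ are the usual abbreviations. The binders $\mu$ and $\nu$ denote least and greatest fixed points. Truth at $v$ depends only on $T_v$ and on the values of the free variables inside $T_v$. A closed formula is identified with the set of trees whose root satisfies it.

PCTL is the fragment without variables. Negation is definable by duality, for instance
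$$\neg[\Phi_1\mathsf U\Phi_2]_{\geq q}\equiv[\neg\Phi_2\,\mathsf W\,(\neg\Phi_1\land\neg\Phi_2)]_{>1-q},$$
and dualising does not change the nesting depth of fixed points. The CTL operators $\forall\Box\Phi=[\Box\Phi]_{\geq1}$ and $\forall\Diamond\Phi=\mu Z.\,\Phi\lor[\mathsf XZ]_{\geq1}$ are definable. The second speaks about *every* path and is not a PCTL operator.

On Kripke trees we use the modal $\mu$-calculus, in which the probabilistic operators are replaced by $\exists\mathsf X$ and $\forall\mathsf X$. It contains CTL and CTL\* [8]. On binary trees we use one modality for each child. This logic defines all regular, that is, MSO-definable, tree languages [20, 22]. A *$\mu$-formula* is a formula of the logic belonging to the kind of tree at hand.

## 3 Fairness Properties

### 3.1 Fairness versus Liveness

**Example 1 (Conjunction of live formulas).** The formulas $b\lor[\Diamond[\Box a]_{\geq1}]_{\geq1}$ and $b\lor[\Diamond[\Box\neg a]_{\geq1}]_{\geq1}$ are live. Their conjunction is equivalent to $b$, which is satisfiable but not live. So the closure of liveness under non-empty intersection, stated in [13, Lemma 3(2)], does not hold.

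**Definition 1 (Fairness).** A property is *fair* if it contains a countable intersection of open liveness properties.

This is the definition of a comeagre set, as used for words in [25]. It differs from the notion called fairness in [23]. Fair properties are closed under countable intersection. They are also live, since a prefix can be extended so as to enter each of the open sets in turn.

### 3.2 Patterns

**Definition 2 (Pattern).** Let $\mathit{tp}_0$ be a constant function, and let
$$\mathit{tp}_{n+1}(T)=\big(L(T),\mathit{succ}_{\mathit{tp}_n}(T)\big).$$
A *pattern of depth* $n\geq1$ is a set $[T]_n=\{T'\mid \mathit{tp}_n(T')=\mathit{tp}_n(T)\}$.

A pattern is thus a finite prefix up to bisimilarity. The value $\mathit{tp}_n(T)$ is a function of $T|n$, and also of $\mathit{tp}_{n+1}(T)$.

**Definition 3 (Recurrence and cut).** Let $B$ be a pattern. A node $v$ of $T$ is a *$B$-node* if $T_v\in B$. The *height* $\mathit{ht}_B(T)\in\mathbb N\cup\{\infty\}$ is the least $h$ such that every path from the root meets a $B$-node at depth at most $h$. Let
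$$\mathit{Rec}(B)=\{T\mid \mathit{ht}_B(T_v)<\infty\text{ for all nodes }v\}.$$
For $T$ of finite height, the *cut* $c_B(T)$ is a fixed symbol $\bullet$ if $T\in B$, and is $(L(T),\mathit{succ}_{c_B}(T))$ otherwise.

By König's lemma, $T\in\mathit{Rec}(B)$ iff every path of $T$ meets infinitely many $B$-nodes. The cut describes the finite part of $T$ above the first $B$-nodes. If $B$ has depth $d$, we say that a pattern $[T]_n$ *extends* $B$ when $n\geq \mathit{ht}_B(T)+d$.

**Lemma 1.** *Let $B$ be a pattern of depth $d$.*

1. *$\mathit{Rec}(B)$ is fair and closed under subtrees.*
2. *If $\mathit{ht}_B(T)\leq h$ and $T'\in[T]_{h+d}$, then $\mathit{ht}_B(T')\leq h$ and $c_B(T')=c_B(T)$.*
3. *If $B'$ extends $B$, then $\mathit{Rec}(B')\subseteq\mathit{Rec}(B)$, and on $\mathit{Rec}(B')$ the cut $c_B$ is a function of $c_{B'}$.*
4. *For all patterns $D,B_1,\dots,B_k$, some pattern contained in $D$ extends every $B_i$.*

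### 3.3 The Pattern Theorem

**Definition 4 (Determined function).** A function on trees is *$B$-determined* if its restriction to $\mathit{Rec}(B)$ is a function of $c_B$. It is *determined* if it is $B$-determined for some pattern $B$.

**Example 2 (Until).** The formula $[a\,\mathsf U\,b]_{\geq0.5}$ is neither safe nor live [13]. Let $B$ consist of the trees with root label $\{b\}$. On $\mathit{Rec}(B)$, the probability of $a\,\mathsf U\,b$ is a finite sum that can be read off the cut. So the formula is $B$-determined.

The main result says that no nesting of probabilistic operators and fixed points destroys this behaviour.

**Theorem 1 (Pattern theorem).** *Every closed $\mu$-formula is determined. This holds for finitely branching PTs, for finitely branching Kripke trees, and for binary trees.*

The difficult case is a fixed point. Its approximants may need different patterns, and there are transfinitely many of them. We consider all determined subsets of the least fixed point at once, and find a pattern at which none of them improves the value of any subformula. Evaluating upwards from the occurrences of this pattern gives a determined subset of the fixed point. We then show that it is also a pre-fixed point.

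**Corollary 1.**

1. *For every closed $\mu$-formula $\Phi$ there are a pattern $B$, an open property $O$ and a safety property $S$ such that $\Phi$, $O$ and $S$ coincide on $\mathit{Rec}(B)$.*
2. *A closed $\mu$PCTL formula that holds in all finite Markov chains is fair.*
3. *For every regular language $K$ of binary trees there are a regular open set $O$ and a regular meagre $F_\sigma$ set $M$ such that $K$ and $O$ agree outside $M$.*

Some satisfiable PCTL formulas have no finite model [3]. By item 2, the models of such a formula form a meagre set. Item 3 is the automatic Baire property, proved for words by Finkel [12].

## 4 Fairness PCTL

For $A\subseteq AP$, we also write $A$ for the conjunction of literals stating that the label is $A$.

**Definition 5 (Shape).** *Shapes* are generated by
$$\beta::=\mathit{true}\ \mid\ A\land[\mathsf X\beta_1]_{\geq q_1}\land\dots\land[\mathsf X\beta_k]_{\geq q_k},$$
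where the $q_i$ are positive reals with sum $1$. On Kripke trees, the second form is replaced by $A\land\bigwedge_{i\leq k}\exists\mathsf X\beta_i\land\forall\mathsf X\bigvee_{i\leq k}\beta_i$ with $k\geq1$.

Every shape is satisfiable by construction.

**Theorem 2.** *For a closed $\mu$-formula $\Phi$ over finitely branching PTs or Kripke trees, the following are equivalent:*

1. *$\Phi$ is fair;*
2. *$\Phi\land\forall\Box\forall\Diamond\beta$ is live for every shape $\beta$;*
3. *$\mathit{Rec}(B)\subseteq\Phi$ for some pattern $B$;*
4. *$\Phi\equiv\Phi\lor\forall\Box\forall\Diamond\beta$ for some shape $\beta$.*

*Consequently, the formulas $\Phi\lor\forall\Box\forall\Diamond\beta$ form a sound and complete fragment for fairness in each of $\mu$PCTL, PCTL with $\forall\Diamond$, CTL, CTL\* and the modal $\mu$-calculus.*

Item 2 shows that fairness is the largest class of live formulas that is closed under conjunction and contains all formulas $\forall\Box\forall\Diamond\beta$.

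**Remark 1.** The fragment $\mathrm{PCTL}^{<}_{\mathit{live}}$ of [13] is sound despite Example 1, because its formulas are fair. For satisfiable propositional $\Phi^a$, the base formula $[\Diamond\Phi^a]_{\geq q}$ contains some $\mathit{Rec}(B)$. Each inductive clause preserves this, since the sets $\mathit{Rec}(B)$ are closed under subtrees and the intersection of any two contains a third.

The next result marks the limits of Theorem 2. PCTL\* allows arbitrary LTL path formulas over state formulas.

**Proposition 1.** *Let $AP$ contain at least two propositions.*

1. *Some fair PCTL formula is not implied by $[\Box[\Diamond\beta]_{\geq1}]_{\geq1}$ for any shape $\beta$.*
2. *Some fair PCTL\* formula contains no set $\mathit{Rec}(B)$.*

## 5 Liveness LTL

We now turn to all liveness properties, including those such as $\Diamond\Box a$ that are not fair. When liveness is decidable, the live formulas trivially form a decidable fragment. We ask for an inductive definition instead.

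**Definition 6 (Finite grammar).** A *finite grammar* has finitely many sorts and finitely many rules of the form: if $\Phi_1,\dots,\Phi_k$ have sorts $s_1,\dots,s_k$, then $C[\Phi_1,\dots,\Phi_k]$ has sort $s$. Here $C$ is a fixed formula with placeholders, each of which may occur several times. Rules have no side conditions.

The grammar *characterises liveness* if all formulas of a designated sort are live, and every live formula is equivalent to one of them.

Consider LTL with future operators only. A *next formula* is built from propositions and constants by Boolean connectives and $\mathsf X$. A *safe formula* is built from literals and constants by $\land$, $\lor$, $\mathsf X$ and $\mathsf W$.

**Definition 7 (Liveness LTL).** The *tails* and the fragment $\mathrm{LTL}_{\mathit{live}}$ are the smallest sets satisfying:

1. If $N$ and all $N_a$ ($a\in AP$) are next formulas, then $\Box\bigwedge_{a\in AP}(a\leftrightarrow\mathsf XN_a)\ \land\ (\Diamond N\to N)$ is a tail.
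2. If $\theta$ is a tail and $A\subseteq AP$, then $A\land\mathsf X\theta$ is a tail.
3. If $\theta$ is a tail, then $\Diamond\theta\in\mathrm{LTL}_{\mathit{live}}$.
4. If $S$ is a safe formula and $\lambda,\lambda'\in\mathrm{LTL}_{\mathit{live}}$, then $(S\land\lambda)\lor(\neg S\land\lambda')\in\mathrm{LTL}_{\mathit{live}}$.
5. If $\lambda\in\mathrm{LTL}_{\mathit{live}}$ and $\varphi$ is any formula, then $\varphi\lor\lambda\in\mathrm{LTL}_{\mathit{live}}$.

Clause 1 removes the need for a satisfiability test. It prescribes each letter as a function of finitely many *later* letters, and such a prescription can always be met.

**Theorem 3.** *Every $\mathrm{LTL}_{\mathit{live}}$ formula is live, and every live LTL formula is equivalent to an $\mathrm{LTL}_{\mathit{live}}$ formula.*

Up to weakening, an LTL liveness property is therefore a finite case distinction, guarded by safety properties, between absolute liveness properties.

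**Example 3 (Case distinctions are needed).** Over $AP=\{a\}$, both $\Box a$ and $\Box\neg a$ are equivalent to tails. Clause 4 gives the live formula $(a\land\Diamond\Box a)\lor(\neg a\land\Diamond\Box\neg a)$. No satisfiable formula $\Diamond\varphi$ implies it, because a model of $\Diamond\varphi$ remains a model when either letter is put in front.

## 6 Liveness CTL and Qualitative PCTL

Call a logic over Kripke trees or PTs *finitary* if its formulas are built from $AP$ by finitely many connectives, equivalence is a congruence for these connectives, and they express the Boolean operations, $\exists\mathsf X$ and $\exists\Diamond$. CTL is finitary. So is qualitative PCTL, in which the only bounds are $>0$ and $\geq1$.

**Theorem 4.** *A finitary logic has a finite grammar characterising liveness iff it has a recursively enumerable fragment that is sound and complete for liveness.*

The proof rests on a dichotomy: $\exists\Diamond\varepsilon$ is false if $\varepsilon$ is unsatisfiable, and live otherwise. A side condition "$\varepsilon$ is unsatisfiable" can thus be moved into the formula as a disjunct. The disjunct is harmless when the condition holds, and makes the formula live when it fails. Auxiliary sorts then simulate the enumeration, in the spirit of Kleene's finite axiomatisations with additional predicates [14].

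**Corollary 2.** *Over finitely branching trees, CTL and qualitative PCTL have finite grammars characterising liveness.*

These grammars encode a decision procedure. They settle the question of existence, but they lack the structural content of Definition 7.

## 7 Conclusions

This paper showed that the recurrence of one finite pattern makes any $\mu$PCTL formula depend on a finite prefix. It also gave characterisations of fairness and liveness that do not refer to satisfiability:

| Class | Logic | Sound and complete syntax |
|---|---|---|
| fairness | $\mu$PCTL, PCTL with $\forall\Diamond$, CTL, CTL\*, modal $\mu$-calculus | $\Phi\lor\forall\Box\forall\Diamond\beta$ |
| liveness | LTL | Definition 7 |
| liveness | CTL, qualitative PCTL | a finite grammar, by coding |

We have not treated countable branching, fairness relative to a Markov decision process, or a syntax for fairness inside PCTL without $\forall\Diamond$. We also leave open whether the liveness grammars can avoid repeated placeholders.

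## A Proofs

### A.1 Patterns

We use repeatedly that if $f$ is a function of $g$ on the relevant subtrees, then $\mathit{succ}_f$ is a function of $\mathit{succ}_g$.

**Proof of Lemma 1.**

1. Closure under subtrees is immediate. Let $O_k$ consist of the trees whose subtrees at depth $k$ all have finite height. It is open, since trees are finitely branching and $B$ is open. It is live: given $T|n$, replace every subtree at depth $n+k+1$ by a tree in $B$. Finally, $\mathit{Rec}(B)=\bigcap_kO_k$.

2. Use induction on $h$. The trees agree on $\mathit{tp}_d$, so $T\in B$ iff $T'\in B$. If both are in $B$, we are done. Otherwise $h\geq1$, and the immediate subtrees of $T$ have height at most $h-1$. The two trees have the same label and the same $\mathit{succ}_{\mathit{tp}_{h-1+d}}$. By induction, the immediate subtrees of $T'$ also have height at most $h-1$, and $c_B$ is a function of $\mathit{tp}_{h-1+d}$ on the immediate subtrees of both trees. The claim follows.

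3. Let $B'$ have depth $n\geq d$. By item 2, the trees in $B'$ have bounded $B$-height and a common value of $c_B$. The bound gives $\mathit{Rec}(B')\subseteq\mathit{Rec}(B)$.

   Next, $c_{B'}$ determines $\mathit{tp}_n$, by induction on $B'$-height. This is clear on $B'$. Elsewhere, $c_{B'}$ determines the label and $\mathit{succ}_{\mathit{tp}_n}$, hence $\mathit{tp}_{n+1}$ and $\mathit{tp}_n$. In particular, $c_{B'}$ determines membership in $B$. A second induction shows that it determines $c_B$. Indeed, $c_B$ is constant on $B'$ and on $B$, and elsewhere it consists of the label and $\mathit{succ}_{c_B}$.

4. The set $\bigcap_i\mathit{Rec}(B_i)$ is fair, hence live, so it contains some $T\in D$. Take $[T]_n$ for large $n$. ∎

Write $f=^*g$ if $f$ and $g$ agree on some $\mathit{Rec}(B)$. Write "$f=^*g$ on $D$" if they agree on some $D\cap\mathit{Rec}(B)$. By Lemma 1(3) and (4), finitely many such statements have a common witness $B$. Likewise, finitely many determined functions are $B$-determined for a common $B$. So pointwise combinations of determined functions are determined, and $f$ is determined whenever $f=^*g$ for a determined $g$. Lemma 1(2) gives:

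> **(Loc)** If $f$ is $B$-determined and $T\in\mathit{Rec}(B)$, then $f$ is constant on $[T]_n\cap\mathit{Rec}(B)$ for all large $n$.

For properties $x_1,x_2$ of PTs, the probability $p$ of $x_1\,\mathsf U\,x_2$ satisfies
$$p=\max\big(x_2,\min(x_1,\bigcirc p)\big),\tag{1}$$
and so does the probability of $x_1\,\mathsf W\,x_2$. For Kripke trees and binary trees, all arguments about $\mathsf U$ and $\mathsf W$ below are simply omitted.

**Lemma 2.** *The root label is determined. If $f$ is determined, so is $\bigcirc f$. If $x_1$ and $x_2$ are determined, so are the probabilities of $x_1\,\mathsf U\,x_2$ and $x_1\,\mathsf W\,x_2$.*

*Proof.* The label is a function of any cut, since patterns have depth at least one.

Let $f$ be $B$-determined, and take $T\in\mathit{Rec}(B)$. For large $n$, the pattern $B'=[T]_n$ extends $B$. Moreover $\mathit{succ}_{c_B}$ is constant on $B'$, by Lemma 1(2) applied to the immediate subtrees of $T$. On $\mathit{Rec}(B')\setminus B'$, the cut $c_{B'}$ determines $\mathit{succ}_{c_B}$ by Lemma 1(3). So $\bigcirc f$ is $B'$-determined.

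Let $x_1,x_2$ be $B$-determined, and let $p$ be either probability. If $x_1=1$ and $x_2=0$ throughout $\mathit{Rec}(B)$, then $p$ is constant there. Otherwise, take $T\in\mathit{Rec}(B)$ with $x_1(T)=0$ or $x_2(T)=1$, and let $B'=[T]_n$ for large $n$. By (Loc) and (1), $p$ is constant on $B'\cap\mathit{Rec}(B')$. Equation (1) and induction on $B'$-height now show that $p$ is $B'$-determined. ∎

### A.2 The Pattern Theorem

Let $\Psi$ be a $\mu$-formula whose bound variables are named apart. Interpret its free variables by sets of nodes, and each bound variable by its fixed point. The *profile* $y(v)$ of $\Psi$ at a node $v$ is the vector consisting of:

- the truth values at $v$ of all subformulas of $\Psi$, and
- the probabilities from $v$ of all its $\mathsf U$- and $\mathsf W$-subformulas.

Profiles are ordered componentwise. They are monotone in the free variables.

**Lemma 3 (One step).** *There is a function $g_\Psi(\ell,r,m)$, monotone in $r$ and $m$, such that in every tree and at every node,*
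$$y(v)=g_\Psi\big(L(T_v),r(v),\bigcirc y(v)\big).$$
*Here $r(v)$ lists the truth values of the free variables at $v$, and $\bigcirc y(v)$ summarises the profiles of the children of $v$.*

*Proof.* Use structural induction. Literals, variables and Boolean connectives are immediate. A next operator is a monotone test on $m$. For $\mathsf U$ and $\mathsf W$, apply (1) and compare the result with the bound.

Consider $\mu Z.\alpha$, with fixed point $Z^*$. Fix $v$, and let $\ell,r,m$ be the values of the arguments at $v$. For $z\in\{0,1\}$, let $k(z)$ be the $\alpha$-component of $g_\alpha(\ell,(r,z),m)$. Changing $Z$ at $v$ alone leaves the profiles at all proper descendants unchanged. So $k(z)$ is the truth value of $\alpha$ at $v$ when $Z$ is set to $z$ there.

If $k(0)=1$, then $v\in Z^*$ by monotonicity. If $k(0)=0$, then $Z^*\setminus\{v\}$ is a fixed point within $T_v$, so $v\notin Z^*$. Hence the profile of $\alpha$ under $Z^*$ is given by
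$$G(\ell,r,m)=g_\alpha\big(\ell,(r,k(0)),m\big).\tag{2}$$
This function is monotone, and its $\alpha$-component is also the truth value of $\mu Z.\alpha$. For $\nu Z.\alpha$, use $k(1)$ in the same way. ∎

Since $k$ is a monotone map on $\{0,1\}$, the $\alpha$-component of (2) equals $k(k(0))=k(0)$ for all arguments.

From now on, variables are interpreted by properties, where $Y$ stands for the set of nodes $v$ with $T_v\in Y$. Profiles then become functions on trees. Fix a formula $\Psi$, a variable $Z$, and an interpretation of the other free variables. Let $y_Y$ be the profile of $\Psi$ when $Z$ is interpreted by $Y$.

**Lemma 4 (Stabilisation).** *Let $\mathcal Y$ be a non-empty family of properties that is closed under finite unions, and suppose that $y_Y$ is determined for all $Y\in\mathcal Y$. Then there are a pattern $D$, a vector $\tau$ and $Y_0\in\mathcal Y$ such that*
$$y_Y=^*\tau\ \text{ on }D\qquad\text{for all }Y\in\mathcal Y\text{ with }Y\supseteq Y_0 .$$

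*Proof.* Below, $Y$ and $Y_0$ range over $\mathcal Y$. Call a component $f$ of the profile *stable on* a pattern $D$ if there are a constant $c$ and some $Y_0$ such that $f_Y=^*c$ on $D$ for all $Y\supseteq Y_0$. Call it *stable at* $T$ if it is stable on some $[T]_n$.

Stability passes to smaller patterns, and finitely many witnesses $Y_0$ can be replaced by their union. So it suffices to show that each component is stable on some pattern inside any given pattern $D$.

*Step 1: truth values.* Suppose that $f_{Y_0}=^*1$ on some pattern $D'\subseteq D$ for some $Y_0$. Then $f$ is stable on $D'$ by monotonicity. Otherwise, (Loc) gives $f_Y=^*0$ on $D$ for every $Y$, so $f$ is stable on $D$.

Now let $p$ be the probability of $x_1\,\mathsf U\,x_2$ or $x_1\,\mathsf W\,x_2$, where $x_1,x_2$ are truth-value components.

*Step 2: $p$ is stable on some pattern $E$.* If $x_{2,Y_0}=^*1$ on some pattern $E$ for some $Y_0$, then $p$ is stable on $E$ with value $1$. Otherwise, (Loc) gives $x_{2,Y}=^*0$ for all $Y$. For $\mathsf U$ it follows that $p_Y=^*0$ for all $Y$. For $\mathsf W$ there are two cases:

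- If $x_{1,Y_0}=^*1$ for some $Y_0$, then $p_Y=^*1$ for all $Y\supseteq Y_0$.
- Otherwise, by (Loc), each $x_{1,Y}$ vanishes on a set $E'\cap\mathit{Rec}(B)$, where the patterns $E'$ and $B$ depend on $Y$. Every path of a tree in $\mathit{Rec}(E')\cap\mathit{Rec}(B)$ meets a node where $x_{1,Y}=0$. Hence $p_Y=^*0$ for all $Y$.

*Step 3: $p$ is stable on a pattern inside $D$.* Take $T\in D\cap\mathit{Rec}(E)$, and let $h=\mathit{ht}_E(T)$. For $j=0,\dots,h$ in turn, replace each subtree at depth $j$ by a tree that has the same $\mathit{tp}_n$ and at which $x_1$ and $x_2$ are stable. Step 1, applied twice, provides such trees.

These replacements do not change $\mathit{tp}_n$ at depths up to $j$. In each round, choose $n$ so large that they preserve membership in $D$, the bound $h$ on the $E$-height, and stability at the finitely many nodes of depth below $j$.

In the resulting tree $T$, the component $p$ is stable at all $E$-nodes. Suppose that $v$ has depth below $h$ and that $p$ is stable at each child $v'$ of $v$. For large $n$, the components $x_1,x_2$ are stable on $[T_v]_{n+1}$, and $p$ is stable on each $[T_{v'}]_n$. All trees in $[T_v]_{n+1}$ move to these finitely many patterns with the same probabilities. By (1), $p$ is stable on $[T_v]_{n+1}$. Working upwards from the first $E$-nodes, we find that $p$ is stable at $T$, which lies in $D$. ∎

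**Proof of Theorem 1.** We show that the profile of any $\mu$-formula is determined whenever its free variables are interpreted by determined properties. The proof is by induction on the nesting depth of fixed points and, within each depth, on the structure of the formula.

Lemma 2 covers all cases except the binders. For a binder, it suffices to show that the fixed point is determined, since the induction hypothesis then applies to the body. Determined properties are closed under complement, and dualising preserves the nesting depth. So it suffices to treat $\mu Z.\Psi$.

Let $Z^*$ be the property that this formula defines, and let $r$ list the determined values of its free variables. Let $\mathcal Y$ be the family of determined subsets of $Z^*$. It contains $\varnothing$ and is closed under finite unions. By induction, $y_Y$ is determined for each $Y\in\mathcal Y$. Take $D$, $\tau$ and $Y_0$ from Lemma 4. By Lemma 1, there is a pattern $B\subseteq D$ such that $r$ is $B$-determined and $y_{Y_0}=\tau$ on $B\cap\mathit{Rec}(B)$.

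Let $G$ be the function (2) for the body $\Psi$. Define $e$ on $\mathit{Rec}(B)$ by induction on $B$-height:
$$e(T)=\begin{cases}\tau&\text{if }T\in B,\\ G\big(L(T),r(T),\bigcirc e(T)\big)&\text{otherwise.}\end{cases}$$
The same induction shows that $e$ is a function of $c_B$. Let $Y_1$ be the set of $T\in\mathit{Rec}(B)$ for which the $\Psi$-component of $e(T)$ is $1$. Then $Y_1$ is determined. We prove that $Z^*=^*Y_1$.

*$Y_1\subseteq Z^*$.* We claim that $e\leq y_{Z^*}$ on $\mathit{Rec}(B)$. For $T\in B$ we have $e(T)=y_{Y_0}(T)\leq y_{Z^*}(T)$. For other $T$, use induction on height, the monotonicity of $G$, and the identity $y_{Z^*}=G(L,r,\bigcirc y_{Z^*})$. The $\Psi$-component of $y_{Z^*}$ is $Z^*$, so $Y_1\subseteq Z^*$. In particular, $Y_1\in\mathcal Y$.

*$Z^*\subseteq Y_1$ on some $\mathit{Rec}(B')$.* Apply Lemma 4 to $Y_0\cup Y_1$. It yields a pattern $B'$ extending $B$ such that
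$$y_{Y_1}\leq y_{Y_0\cup Y_1}=\tau\quad\text{on }B\cap\mathit{Rec}(B').$$
We claim that $y_{Y_1}\leq e$ on $\mathit{Rec}(B')$, by induction on $B$-height. The case $T\in B$ is the inequality just displayed. For $T\notin B$, the remark after Lemma 3 shows that $Y_1(T)$ is the value $k(0)$ used in computing $e(T)$. Hence, at $T$,
$$y_{Y_1}=g_\Psi\big(L,(r,Y_1),\bigcirc y_{Y_1}\big)\leq g_\Psi\big(L,(r,Y_1),\bigcirc e\big)=e .$$
Now compare $\Psi$-components. In every tree of $\mathit{Rec}(B')$, the nodes given by $Y_1$ form a pre-fixed point of $\Psi$, so they contain the least fixed point. Thus $Z^*=Y_1$ on $\mathit{Rec}(B')$, and $Z^*$ is determined. ∎

**Proof of Corollary 1.** In each item, let the property in question be $B$-determined, where $B$ has depth $d$.

1. Let $O$ consist of the trees having a finite prefix whose extensions in $\mathit{Rec}(B)$ all satisfy $\Phi$. It is open, and by (Loc) it agrees with $\Phi$ on $\mathit{Rec}(B)$. Let $S$ be the complement of the corresponding set for $\neg\Phi$.

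2. Suppose that some $T\in\mathit{Rec}(B)$ violates $\Phi$. Let $n=\mathit{ht}_B(T)+d$ and choose $T'\in B$. Form a finite Markov chain from disjoint copies of $T|n$ and $T'|d$, in which every leaf moves to the root of $T'|d$ with probability one. Its unfolding from the root of $T|n$ lies in $\mathit{Rec}(B)$ and has the same cut as $T$. So it violates $\Phi$, a contradiction. Hence $\mathit{Rec}(B)\subseteq\Phi$.

3. Let $M$ be the complement of $\mathit{Rec}(B)$. It is MSO-definable, and it is a meagre $F_\sigma$ set by the proof of Lemma 1(1). Define $O$ as in item 1, allowing any finite set of nodes in place of a prefix. This definition quantifies over finite sets and over labellings, so it is expressible in MSO. ∎

### A.3 Fairness

**Proof of Theorem 2.** A shape has a model: take a root labelled $A$ whose $i$-th child is a model of $\beta_i$, reached with probability $q_i$ in the probabilistic case. By induction, the truth of a shape is a function of some $\mathit{tp}_n$. So every shape $\beta$ contains a pattern $B$. The formula $\forall\Box\forall\Diamond\beta$ then contains $\mathit{Rec}(B)$ and is fair.

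Conversely, each value of $\mathit{tp}_n$ is defined by a shape. For $n=0$, take $\mathit{true}$. For $n+1$, let the $\beta_i$ define the distinct values of $\mathit{tp}_n$ among the children, and let the $q_i$ be their probabilities. The $\beta_i$ exclude each other and the $q_i$ sum to one, so all bounds hold with equality. For Kripke trees, the shape lists the set of values. Thus every $\mathit{Rec}(B)$ has the form $\forall\Box\forall\Diamond\beta$.

These facts give (1)⇒(2), (3)⇒(4) and (4)⇒(1). For (2)⇒(3), let $\Phi$ be $B$-determined by Theorem 1. If some $T\in\mathit{Rec}(B)$ violates $\Phi$, then by (Loc) some prefix of $T$ has no extension in $\Phi\cap\mathit{Rec}(B)$. This contradicts (2).

The last assertion follows because each listed logic expresses $\Phi\lor\forall\Box\forall\Diamond\beta$ and translates into $\mu$-formulas. ∎

**Proof of Proposition 1.**

1. Let $\Phi=\neg\big(a\land[(a\land[\mathsf Xa]_{>0})\,\mathsf W\,\neg a]_{\geq1}\big)$. A tree that violates $\Phi$ has an infinite path of $a$-nodes. So $\forall\Box\forall\Diamond\neg a$ implies $\Phi$, and $\Phi$ is fair.

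   Given $\beta$, choose a model $T_0$ of $\forall\Box\forall\Diamond\beta$. Take an infinite path of $a$-nodes, each of which leaves the path with probability $1/2$ for a $\neg a$-node whose only child is $T_0$. This tree violates $\Phi$, and $\beta$ is reached almost surely from each of its nodes.

2. Call a node *green*, *red* or *neutral* if it satisfies $a\land b$, $a\land\neg b$ or $\neg a$, respectively. Let the PCTL formula $t$ state that children of all three kinds exist. Put
$$\varphi=\neg(t\land\mathsf X\,\mathit{red})\ \mathsf U\ (t\land\mathsf X\,\mathit{green}),\qquad\Theta=[\varphi]_{<1/2}\lor[\varphi]_{>1/2}.$$
   A path decides $\varphi$ when it first moves from a $t$-node to a green or red child. Every $t$-node has a neutral child. So in any prefix the undecided paths have mass $u>0$. Let $w$ be the mass of the paths that already satisfy $\varphi$.

   Give each leaf a green, a red and a neutral child, with positive probabilities $x$, $1-x-\epsilon$ and $\epsilon$. In every extension, the probability of $\varphi$ lies in $[w+ux,\,w+u(x+\epsilon)]$. Suitable $x$ and $\epsilon$ make this interval avoid $1/2$. Hence $\Theta$ contains an open liveness property and is fair.

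   Given $B$, choose $T_0\in\mathit{Rec}(B)$. Give a new root one child of each kind, each with the single child $T_0$. Let $p_0$ be the probability of $\varphi$ from the neutral child. Assign probability $1/4$ to that child, $1/2-p_0/4$ to the green child, and the rest to the red child. This tree lies in $\mathit{Rec}(B)$ and violates $\Theta$. ∎

### A.4 Liveness

Let $\Sigma=2^{AP}$. We use the following known facts.

- **(F1)** For each LTL-definable $P$ there is a morphism $\eta$ from $\Sigma^*$ onto a finite aperiodic monoid $M$ such that $\eta(x)=\eta(y)$ implies $xt\in P\Leftrightarrow yt\in P$ for all $t\in\Sigma^\omega$. Each $\eta^{-1}(m)$ is star-free, and $K\Sigma^\omega$ is LTL-definable for every star-free $K$ [9].
- **(F2)** Safe formulas define exactly the LTL-definable safety properties [5, 7].
- **(F3)** A non-empty $\omega$-regular set contains an ultimately periodic word.

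**Proof of Theorem 3.**

*Tails are satisfiable.* Let $\rho=\Box\bigwedge_a(a\leftrightarrow\mathsf XN_a)$. The words that satisfy these equivalences at all positions below $n$ form a closed set. It is non-empty: choose the letters from position $n$ onwards freely, and fill in the others backwards. By compactness, $\rho$ has a model.

All suffixes of this model satisfy $\rho$. If one of them satisfies $N$, take that suffix. Otherwise the model itself satisfies $\Diamond N\to N$. Clause 2 clearly preserves satisfiability.

*Soundness.* Clause 3 yields live formulas because tails are satisfiable, and clause 5 preserves liveness. For clause 4, let $x$ be a finite word. If all extensions of $x$ satisfy $S$, extend $x$ to a model of $\lambda$. Otherwise, since $S$ is safe, $x$ has a finite extension $x'$ all of whose extensions violate $S$. Extend $x'$ to a model of $\lambda'$.

*Every ultimately periodic word is the only model of some tail.* By clause 2, it suffices to treat $v^\omega$. Let $k=|v|$. For $x\in\Sigma^k$, let $\delta(x)\leq k$ be the least length of a word $y$ such that $yx$ begins with a rotation of $v$. If $\delta(x)=0$, let $f(x)$ be the last letter of $x$. Otherwise, let $f(x)$ be the last letter of a shortest such $y$. The first $k$ letters of $f(x)x$ form a word $x'$ with $\delta(x')\leq\max(\delta(x)-1,0)$.

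Choose the $N_a$ so that $\rho$ says that each letter is $f$ of the next $k$ letters. In a model of $\rho$, the window of length $k$ at position $i$ arises from the window at $i+k$ by $k$ steps $x\mapsto x'$. So every window is a rotation of $v$, and the letters at $i$ and $i+k$ agree. The models of $\rho$ are therefore exactly the suffixes of $v^\omega$.

Let $N$ say that the word begins with $v$. All models of $\rho$ satisfy $\Diamond N$, so the resulting tail defines $\{v^\omega\}$.

*Completeness.* Let $\varphi$ define a live property $P$, and take $\eta$ and $M$ from (F1). Aperiodicity means that $m^n=m^{n+1}$ for all $m\in M$ and all large $n$. It gives the standard cancellation law
$$s=usv\ \Longrightarrow\ s=us=sv,$$
because $s=u^nsv^n$ for all $n$.

Let $w$ be a concatenation of one preimage of each element of $M$, and let $s=\eta(w)$. For any $m\in M$, the element $sms$ is a factor of $s$, say $s=u\,sms\,v$. Cancelling in $s=u\cdot s\cdot msv$ gives $s=smsv$. Cancelling in $s=sm\cdot s\cdot v$ then gives $s=sms$. Hence
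$$\eta(wyw)=\eta(w)\quad\text{for all }y\in\Sigma^*.$$
It follows that all prefixes of an infinite word that end in $w$ have the same image. Indeed, if $xw=zwy$, then
$$\eta(xw)=\eta(xww)=\eta(zwyw)=\eta(zw).$$

Let $\eta(\Sigma^*w)=\{m_1,\dots,m_j\}$, and put $O_i=(\eta^{-1}(m_i)\cap\Sigma^*w)\,\Sigma^\omega$. These sets partition the words that contain $w$. They are open and LTL-definable, so by (F2) the complement of $O_i$ is defined by a safe formula $S_i$.

By liveness, (F1) and (F3), there is an ultimately periodic word $t_i$ such that $xt_i\in P$ whenever $\eta(x)=m_i$. Let the tail $\theta_i$ define $\{wt_i\}$, and put
$$\lambda_j=\Diamond\theta_j,\qquad\lambda_i=(S_i\land\lambda_{i+1})\lor(\neg S_i\land\Diamond\theta_i)\quad(i<j).$$
For some $i$, a model of $\lambda_1$ has the form $zwt_i$ and lies in $O_i$. For $i=j$, this holds because the word contains $w$ and lies in no earlier $O_i$. Thus $\eta(zw)=m_i$, and the word is in $P$. So $\varphi\equiv\varphi\lor\lambda_1$, and the latter formula is in $\mathrm{LTL}_{\mathit{live}}$. ∎

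**Proof of Theorem 4.** A finite grammar generates a recursively enumerable set. Conversely, let $\mathcal F$ be a recursively enumerable sound and complete fragment. Let $\mathfrak A$ be the algebra of formulas modulo equivalence, and fix $a\in AP$. The operations
$$\langle x,y\rangle=(a\land\exists\mathsf Xx)\lor(\neg a\land\exists\mathsf Xy),\qquad\lceil x\rceil=a\land\exists\mathsf Xx$$
are injective on $\mathfrak A$, as is seen by placing a root with a single child above an arbitrary tree. The formulas $(\exists\mathsf X)^na$ are pairwise inequivalent, and we use them as numerals.

*A Horn program for $\mathcal F$.* Every recursively enumerable relation on $\mathbb N$ is the least-model value of a predicate in a finite Horn program over zero and successor [15]. The same program works over $\mathfrak A$ once each variable is guarded by a predicate that generates the numerals.

Fix an effective numbering of formulas. For each connective $f$, with propositions counted as nullary connectives, let $G_f(n,n_1,\dots,n_k)$ say that formula $n$ is $f$ applied to formulas $n_1,\dots,n_k$. Let $\mathit{In}(n)$ say that formula $n$ belongs to $\mathcal F$. Take programs for these relations, and add the clauses
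$$\begin{aligned}\mathit{Den}(n,f(x_1,\dots,x_k))&\leftarrow G_f(n,n_1,\dots,n_k),\ \mathit{Den}(n_1,x_1),\dots,\mathit{Den}(n_k,x_k),\\ \mathit{Good}(x)&\leftarrow \mathit{In}(n),\ \mathit{Den}(n,x).\end{aligned}$$
In the least model over $\mathfrak A$, the predicate $\mathit{Good}$ holds exactly for the classes of formulas in $\mathcal F$. Using the injective pairing, we may assume that all predicates are unary.

*The grammar.* There is a sort of all formulas, one sort for each predicate, and a designated sort $\mathit{Live}$. A clause $R(s)\leftarrow R_1(t_1),\dots,R_m(t_m)$ becomes the following rule. If each $Y_i$ has sort $R_i$, and arbitrary formulas are substituted for the variables of the clause, then
$$\lceil s\rceil\lor\exists\Diamond\varepsilon\quad\text{has sort }R,\qquad\text{where }\varepsilon=\bigvee_{i\leq m}\neg\big(Y_i\leftrightarrow\lceil t_i\rceil\big).$$
One further rule gives sort $\mathit{Live}$ to $x\lor\exists\Diamond\neg(Y\leftrightarrow\lceil x\rceil)$, for any formula $x$ and any $Y$ of sort $\mathit{Good}$.

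*Soundness.* Call a formula of sort $R$ *genuine* if it is equivalent to some $\lceil x\rceil$ with $R(x)$ in the least model. Call a formula *flagged* if it is implied by $\exists\Diamond\varepsilon$ for some satisfiable $\varepsilon$. A flagged formula is live. It also has a model whose root violates $a$, so it is not equivalent to any $\lceil x\rceil$.

By induction on derivations, every formula of a predicate sort is genuine or flagged. If $\varepsilon$ is satisfiable, the conclusion of the rule is flagged. Otherwise each $Y_i$ is equivalent to $\lceil t_i\rceil$ and is therefore genuine. By injectivity, each $R_i(t_i)$ holds. So $R(s)$ holds, and the conclusion is genuine. The same argument shows that a formula of sort $\mathit{Live}$ is flagged or equivalent to a member of $\mathcal F$. In both cases it is live.

*Completeness.* By induction on Horn derivations, each fact $R(x)$ of the least model has a formula of sort $R$ equivalent to $\lceil x\rceil$. If $x$ is live, then $\mathit{Good}(x)$ holds, and the last rule yields a formula equivalent to $x$. ∎

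**Proof of Corollary 2.** By Theorem 4, it suffices to decide whether a formula $\Phi$ is live. The *type* of a tree consists of its root label and the set of subformulas of $\Phi$ that it satisfies. In both logics, the expansion laws compute the type of a tree from its label and the set of types of its immediate subtrees. The realisable types are computable, since satisfiability is decidable and satisfiable formulas have finitely branching models [3, 11].

For a finite tree $t$, let $Q(t)$ be the set of types of the trees obtained by extending $t$ at its leaves. For a single node, $Q(t)$ consists of the realisable types with its label. Otherwise, $Q(t)$ is obtained by choosing one type from $Q(t_i)$ for each immediate subtree $t_i$, in all possible ways, and applying the expansion laws.

If there are $N$ types, then more than $N$ children with the same $Q$-value give no further choices. So the finite family of all sets $Q(t)$ can be computed by saturation, using at most $N2^N$ children at each step. The formula $\Phi$ is live iff every set in this family has a type containing $\Phi$. ∎
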